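\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tikz-cd}
\usepackage{hyperref}
\usepackage[margin=2cm]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[thm]{Definition}
\newtheorem{example}[thm]{Example}
\newtheorem{remark}[thm]{Remark}
\newtheorem{open}[thm]{Open problem}

\newcommand{\Dy}[1]{\mathtt{DYCK}\text{-}#1}
\newcommand{\br}[1]{\texttt{#1}}
\newcommand{\push}{{\uparrow}}
\newcommand{\pop}{{\downarrow}}

\title{The exact number of layers that unique hard attention transformers need to recognize bounded bracket languages}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ryvkin showed that no fixed number of layers exhausts the power of generalized unique hard attention transformers (GUHATs), using bracket languages of bounded depth. We determine the exact number of layers for all these languages. For nesting depth $D$ it is $\lfloor D/2\rfloor+1$ with one type of brackets and $\lceil D/2\rceil+1$ with several. One masked head with finitely many states attains this number. With any smaller number $L\ge1$ of layers, $n^{1/L}$ heads are necessary and sufficient on inputs of even length $n$, up to a factor $O(\log^2 n)$, even with arbitrary scores and positional encodings. In particular, every single layer increases expressiveness. We also answer Ryvkin's three open questions on masking.
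\end{abstract}

\tableofcontents

\section{Introduction}

This note determines what one additional layer is worth to a unique hard attention transformer. In a layer of such a transformer, each position scores all positions, selects the best one, and updates its state from the state it finds there. In the generalized model, the scores, updates and positional encodings are arbitrary functions, and they may change with the length of the input.

Our test case is the language $\Dy{(k,D)}$ of correct bracket expressions with $k$ types of brackets and nesting depth at most $D$. The depth hierarchy theorem of \cite{ryvkin} says that for every number of layers, \emph{some} larger number recognizes more languages. Its proof shows that the number of layers needed for $\Dy{(1,D)}$ is unbounded in $D$. It gives no rate of growth, and it leaves open whether each individual layer helps. We show that the number of layers needed for $\Dy{(k,D)}$ is
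\begin{equation}\label{eq:lambda}
\lambda(k,D)=\begin{cases}\lfloor D/2\rfloor+1&\text{if }k=1,\\ \lceil D/2\rceil+1&\text{if }k\ge2.\end{cases}
\end{equation}

Two levels of nesting fit into one layer because a bracket can tell from the parity of its position whether it sits on an odd or an even level. The two kinds can then be checked in parallel. To show that nothing better is possible, we remove the layers one at a time. We fill most of the input with short random excursions which, to an observer reading few positions, look just like the letters we leave undetermined. An attention head then meets these decoys before it has met many undetermined letters. Each round of decoys uses up two levels of nesting.

\subsection{Literature overview}

The following works are closest to ours.
\begin{itemize}
\item \cite{ryvkin}. Theorem 3.1 of this note is the hierarchy theorem that we improve. We use its models and its names for the language classes. It closes with four open questions, three of them about masking.
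\item \cite{yao}. This paper recognizes $\Dy{(k,D)}$ with $D+1$ hard attention layers, using three heads in each matching layer. We roughly halve the number of layers and prove a matching lower bound.
\item \cite{yang}. Here a layer-by-layer hierarchy is derived from temporal logic, for masked transformers with finitely many states. The argument does not cover arbitrary positional encodings. The paper also translates counter-free automata into attention operations. Our upper bound is in the same spirit: it is an explicit cascade of reset automata, as in Krohn--Rhodes theory.
\item \cite{hahn,hao}. Hahn introduced the removal of hard attention layers by input restrictions and showed that $\Dy{1}$ cannot be recognized. Hao, Angluin and Frank placed GUHAT in $AC^0$. Their simulation spends several levels of gates per layer, so it does not give exact layer counts.
\item \cite{bk,bcpz}. Brzozowski and Knast separated the levels of the dot-depth hierarchy by bounded bracket languages. Barloy, Cadilhac, Paperman and Zeume ask whether such languages also separate the depth levels of $AC^0$ \cite[Section 6.2]{bcpz}.
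\item \cite{hastad,razborov}. Restrictions that simplify a circuit while keeping a smaller copy of the target function underlie H\aa stad's circuit depth hierarchy. Lemma~\ref{lem:switch} is a switching lemma in his sense, and its proof adapts Razborov's encoding argument (see \cite{beame} for an exposition).
\end{itemize}

\subsection{New observations}
\begin{itemize}
\item Theorem~\ref{thm:main} proves \eqref{eq:lambda} for five variants of transformers at once. It also determines, up to logarithmic factors, the number of heads needed at every smaller depth. Corollary~\ref{cor:hier} is the resulting strict hierarchy.
\item Theorems~\ref{thm:unmask} and~\ref{thm:suffix} show that $MUHAT\subsetneq UHAT$ and $MGUHAT\subsetneq GUHAT$.
\item Corollary~\ref{cor:circuits} shows that $\lambda(k,D)$ is also the least depth of polynomial-size circuits for $\Dy{(k,D)}$.
\end{itemize}

\section{Variants of unique hard attention transformers}

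We first fix the models and the languages. Positions are numbered $1,\dots,n$, and inputs are nonempty.

\subsection{Transformers with several heads}

\begin{definition}
A \emph{GUHAT with $L$ layers and $H$ heads} assigns a state $q_l(i)$ to each position $i$ of an input $x_1\dots x_n$, for $l=0,\dots,L$. The state $q_0(i)=E_n(x_i,i)$ is given by an initialization $E_n$. In layer $l$, head $\nu$ of position $i$ selects the rightmost position $j_\nu$ that maximizes a real score $s_{l,\nu}(q_{l-1}(i),q_{l-1}(j))$. An activation function then computes
\[q_l(i)=v_l\bigl(q_{l-1}(i),q_{l-1}(j_1),\dots,q_{l-1}(j_H)\bigr).\]
The input is accepted if $q_L(n)$ lies in a given set. All these functions and sets are arbitrary.

In a \emph{UHAT}, states are vectors whose dimension does not depend on $n$, and scores are bilinear. In the masked variants \emph{MGUHAT} and \emph{MUHAT}, only positions $j<i$ compete, and position $1$ applies a default function to its own state. An \emph{F-MUHAT} is a MUHAT for which $\bigcup_n\operatorname{Image}(E_n)$ is finite. The same names denote the classes of languages recognized with constant $L$ and $H$.
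\end{definition}

\begin{remark}\label{rem:model}
For $H=1$ these are the URASP programs of \cite{ryvkin} with $L$ lines, where $q_l(i)$ collects the entries of lines $0,\dots,l$ at position $i$. A point-wise line can be merged into the preceding activation or the initialization. So our results hold whether or not point-wise lines are counted.

As in \cite[Section 4.1]{ryvkin}, a score is \emph{separable} if it is a sum of boundedly many products $f(q)g(q')$. It becomes bilinear once the preceding activation, or the initialization, stores the factors in the state. On a finite set of states, every score is bilinear in one-hot encodings.
\end{remark}

The lower bound holds for a more permissive model, related to the normal form of \cite{hao}. It treats one input length at a time and allows scratch positions.

\begin{definition}
A \emph{ranking network} with $L$ layers and $H$ heads for inputs of length $n$ has $N\ge n$ positions. Each layer has a finite set of states, and a state determines its position. Initially $q_0(i)=(i,x_i)$, where $x_i$ is a blank for $i>n$. For each head, the state $q_{l-1}(i)$ determines a linear order of the states of layer $l-1$, called a \emph{ranking}. The head returns the first state in this ranking that occurs among $q_{l-1}(1),\dots,q_{l-1}(N)$. The state $q_l(i)$ is a function of $q_{l-1}(i)$ and the $H$ returned states. The last state of one fixed position decides acceptance.
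\end{definition}

On inputs of length $n$, every transformer above is a ranking network with $N=n$ and the same $L$ and $H$. Indeed, we can record the position in each state and sort states by decreasing score, then by decreasing position. Masked positions go last, and the activation uses the default if one of them is returned.

\subsection{Bracket languages}

For a word $x$ over $k$ types of brackets, the \emph{height} $h_i$ is the number of opening brackets minus the number of closing brackets in $x_1\dots x_i$. The \emph{level} of position $i$ is $\max(h_{i-1},h_i)$. If all heights are nonnegative and $h_n=0$, the \emph{partner} of an opening bracket is the next bracket of the same level. The word lies in $\Dy{k}$ if these height conditions hold and partners have equal types. It lies in $\Dy{(k,D)}$ if moreover all $h_i\le D$. The latter language is regular.

\begin{example}\label{ex:brute}
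Every regular language can be recognized with $L$ layers and $H=\lceil n^{1/L}\rceil$ heads, masked or not, by the usual parallel evaluation of an automaton. After layer $l$, position $i$ stores the transition function of the last $H^l$ letters up to $i$, or of all letters up to $i$ if there are fewer. To compute it, the position composes its own stored function with those at the positions $i-\nu H^{l-1}$, $1\le\nu<H$, as far as they exist. It finds them with the scores $-(i-\nu H^{l-1}-j)^2$.
\end{example}

\section{An exact depth hierarchy}

In this section we show that Example~\ref{ex:brute} is nearly optimal for $\Dy{(k,D)}$ until the number of layers reaches $\lambda(k,D)$. At that point one head is enough.

\begin{thm}\label{thm:main}
Let $k,D\ge1$.
\begin{enumerate}
\item $\Dy{(k,D)}$ is recognized with $\lambda(k,D)$ layers and one head by an F-MUHAT whose initialization contains only the letter and the parity of its position. It is also recognized by a UHAT with $\lambda(k,D)$ layers and one head.
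\item Let $1\le L<\lambda(k,D)$. The least number of heads with which an $L$-layer GUHAT, masked or not, recognizes the words of $\Dy{(k,D)}$ of even length $n$ is
\[\Omega\bigl(n^{1/L}/\log^2n\bigr)\quad\text{and at most}\quad\lceil n^{1/L}\rceil.\]
\end{enumerate}
Hence, for each of F-MUHAT, MUHAT, MGUHAT, UHAT and GUHAT, and every constant number of heads, the least number of layers that recognizes $\Dy{(k,D)}$ is $\lambda(k,D)$.
\end{thm}

Taking $k=1$ and $D=2L$ gives the sharp form of \cite[Theorem 3.1]{ryvkin}.

\begin{cor}\label{cor:hier}
For every $L\ge1$, the language $\Dy{(1,2L)}$ is recognized with $L+1$ layers and one head in each of these five models. No GUHAT with $L$ layers recognizes it, even with $o(n^{1/L}/\log^2n)$ heads.
\end{cor}

We prove the first part of the theorem in Section~\ref{sec:upper}, and the rest in Sections~\ref{sec:lower} and~\ref{sec:lemmas}.

\subsection{Two levels of nesting per layer}\label{sec:upper}

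Call the parity of the level of a bracket its \emph{colour}. Since $h_i\equiv i\pmod 2$, an opening bracket at position $i$ has the colour of $i$, and a closing bracket has that of $i-1$. So the initialization determines the colour. Let $x^{\rm odd}$ and $x^{\rm even}$ be the subsequences of $x$ formed by the two colours.

\begin{lem}\label{lem:halve}~
\begin{enumerate}
\item[(a)] $x\in\Dy{(k,D)}$ if and only if $x^{\rm odd}\in\Dy{(k,\lceil D/2\rceil)}$ and $x^{\rm even}\in\Dy{(k,\lfloor D/2\rfloor)}$.
\item[(b)] For one type of brackets, $x\in\Dy{(1,2w+1)}$ if and only if $n$ is even and $x^{\rm even}\in\Dy{(1,w)}$.
\end{enumerate}
\end{lem}

\begin{proof}
A step between heights $e-1$ and $e$ changes $\lceil h/2\rceil$ exactly when $e$ is odd, and $\lfloor h/2\rfloor$ exactly when $e$ is even. So after $i$ letters of $x$, the two subsequences have heights $\lceil h_i/2\rceil$ and $\lfloor h_i/2\rfloor$. These are monotone in $h_i$ and add up to $h_i$. Hence the height conditions on the two sides of (a) are equivalent. A bracket of level $e$ has level $\lceil e/2\rceil$ in its subsequence, and this map is injective on each colour. So partners are the same in $x$ and in the subsequences, which proves (a).

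For (b), note that $0\le h_i\le 2w+1$ is equivalent to $0\le\lfloor h_i/2\rfloor\le w$. Moreover, $h_n=0$ holds exactly when $n$ is even and $\lfloor h_n/2\rfloor=0$.
\end{proof}

Next we split a stack into pieces that each need one attention operation. A \emph{register} is either empty, as it is initially, or holds one opening bracket. It reacts to an incoming bracket as follows.
\begin{itemize}
\item An opening bracket is stored. If the register was full, its old content is passed on.
\item A closing bracket leaves the register empty. If the register was already empty, the closing bracket is passed on. If it held a bracket of a different type, an error occurs.
\end{itemize}
In a \emph{chain} of $w$ registers, the first register receives the input and each further one receives what its predecessor passes on. A bracket that leaves the chain causes an error. For $w=0$, every input bracket does so.

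\begin{lem}\label{lem:chain}
A word lies in $\Dy{(k,w)}$ if and only if a chain of $w$ registers reads it without error and ends with all registers empty.
\end{lem}

\begin{proof}
We claim that, until the first error, the full registers list the unclosed brackets from the innermost to the outermost. An opening bracket enters the first register and shifts the initial run of full registers by one place. It causes an error exactly if $w$ brackets were already unclosed. A closing bracket travels to the first full register and empties it. It causes an error exactly if no bracket was unclosed or the innermost one has the wrong type. This proves the claim by induction, and the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}, part 1]
If $k=1$ and $D$ is odd, we run the chain given by Lemma~\ref{lem:halve}(b), and all positions work for this chain. Otherwise we run the two chains given by Lemma~\ref{lem:halve}(a), and each position works for the chain of its own colour. In both cases the chains have at most $w=\lambda(k,D)-1$ registers.

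Put $y_0(i)=x_i$ if the colour of $x_i$ is that of the chain for which $i$ works, and $y_0(i)=\bot$ otherwise. Layer $l\le w$ will compute the bracket $y_l(i)$ that register $l$ of this chain passes on while $x_i$ is read, with $\bot$ standing for no bracket.

The content of a register depends only on the last bracket it received. So in layer $l$, position $i$ gives score $1$ to the positions $j<i$ that work for the same chain and have $y_{l-1}(j)\ne\bot$, and score $0$ to the others. The rightmost position of score $1$ reveals the content of register $l$ before $x_i$ is read. If there is none, the register is empty. From this content and $y_{l-1}(i)$, the activation computes the new content and $y_l(i)$, and records any error. Positions keep their earlier data, and they idle if their chain has fewer than $l$ registers.

In layer $w+1$, the score is $1$ for positions at which an error occurred and $0$ otherwise. Position $n$ accepts if neither it nor the selected position has an error, $n$ is even, and its own chain is empty. If there are two chains, these conditions give $\lceil h_n/2\rceil=0$ or $\lfloor h_n/2\rfloor=0$ with $h_n$ even. Thus $h_n=0$, and the other chain is empty too. By Lemmas~\ref{lem:halve} and~\ref{lem:chain}, the recognized language is $\Dy{(k,D)}$.

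There are finitely many states, so this is an F-MUHAT by Remark~\ref{rem:model}. Theorem~\ref{thm:unmask}, whose proof is independent of this section, turns it into a UHAT with the same numbers of layers and heads.
\end{proof}

\subsection{Fewer layers require many heads}\label{sec:lower}

The lower bound even holds if the network may answer arbitrarily on correct expressions of depth greater than $D$.

\begin{thm}\label{thm:lower}
Let $1\le L<\lambda(k,D)$ and let $n$ be even. Consider a ranking network with $L$ layers, $H$ heads and $N$ positions. Suppose that, among the words of length $n$, it accepts all words in $\Dy{(k,D)}$ and rejects all words outside $\Dy{k}$. Then
\[n\le C^L\,(H+r)^L\,r^{2L-2},\qquad\text{where } r=\lceil\log_2N\rceil+3\text{ and }C=2\cdot10^8.\]
\end{thm}

Fix such a network and put $t=H+r$. Note that $r\ge4$ and $N2^{-r}\le1/4$. Since $L<\lambda(k,D)$, we are in one of two cases:
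\[\text{Case A: } D\ge2L,\qquad\qquad\text{Case B: } k\ge2\text{ and }D=2L-1.\]
For $0\le d<L$ we define an alphabet $\Gamma_d$ of \emph{instructions} and a set $Y_d\subset\Gamma_d^*$.
\begin{itemize}
\item In Case A, and for $d=0$ in Case B, let $\Gamma_d=\{0,+,-\}$. Reading $\pm$ as $\pm1$, let $Y_d$ consist of the words with sum $0$ whose prefix sums lie in $[0,d]$. In particular $Y_0=0^*$.
\item For $d\ge1$ in Case B, let $\Gamma_d=\{0,+,-,\push_1,\push_2,\pop_1,\pop_2\}$. These instructions act on a stack over $\{1,2\}$. The instruction $0$ does nothing, $+$ replaces a top symbol $1$ by $2$, and $-$ replaces a top symbol $2$ by $1$. The instruction $\push_a$ pushes $a$, and $\pop_a$ removes a top symbol $a$. Let $Y_d$ consist of the words that can be executed from the one-symbol stack $1$, keep the stack size between $1$ and $d$, and end with the stack $1$.
\end{itemize}
The \emph{charge} $\chi(z)$ of a word is its number of letters $+$ and $\push_2$ minus its number of letters $-$ and $\pop_2$. Inserting zeros affects neither the charge nor membership in $Y_d$.

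\begin{definition}
A \emph{$d$-embedding of length $m$} is a map $e$ from $\Gamma_d^m$ to bracket words of length $n$ such that
\[z\in Y_d\ \Longrightarrow\ e(z)\in\Dy{(k,D)},\qquad\qquad \chi(z)\ne0\ \Longrightarrow\ e(z)\notin\Dy{k}.\]
Layer $l$ has \emph{cost at most $T$ along $e$} if, for every position $i$, the state $q_l(i)$ on input $e(z)$ is computed from $z$ by a decision tree of depth at most $T$. A query of such a tree reads one coordinate of $z$, and no path reads a coordinate twice.
\end{definition}

We need three lemmas, which are proved in Section~\ref{sec:lemmas}. \emph{In each of them we assume that the stated lower bound on the new length is at least $4$.}

\begin{lem}\label{lem:first}
There is an $(L-1)$-embedding of length at least $n/32$ along which layer $1$ has cost at most $145t$.
\end{lem}

\begin{lem}\label{lem:thin}
If layer $l$ has cost at most $145t$ along a $d$-embedding of length $m$, then it has cost at most $r$ along some $d$-embedding of length at least $mr/(11600\,t)$.
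\end{lem}

\begin{lem}\label{lem:switch}
Let $d\ge1$ and $l<L$. If layer $l$ has cost at most $r$ along a $d$-embedding of length $m$, then layer $l+1$ has cost at most $5t$ along some $(d-1)$-embedding of length at least $m/(9600\,r^3)$.
\end{lem}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Suppose that $n>C^Lt^Lr^{2L-2}$. Apply Lemmas~\ref{lem:first} and~\ref{lem:thin}, and then alternate Lemmas~\ref{lem:switch} and~\ref{lem:thin}. Since $9600\cdot11600<C$, we obtain for $l=1,\dots,L$ an $(L-l)$-embedding of length at least
\[\frac{nr}{C^l\,t^l\,r^{2l-2}},\]
along which layer $l$ has cost at most $r$. The guaranteed lengths decrease at each application and the last one exceeds $r\ge4$, so all applications are allowed.

We end with a $0$-embedding $e$ of length $m>r$. The word $e(0^m)$ is accepted. On $0^m$, the tree of the output position leaves some coordinate unread. Changing that coordinate to $+$ gives a word $z$ for which $e(z)$ is still accepted. But $\chi(z)=1$, so $e(z)\notin\Dy{k}$, a contradiction.
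\end{proof}

\begin{proof}[End of the proof of Theorem~\ref{thm:main}]
For $N=n$, Theorem~\ref{thm:lower} gives $H\ge n^{1/L}/(Cr^2)-r$ with $r=O(\log n)$. Together with Example~\ref{ex:brute}, this proves part 2. A transformer with no layers cannot tell \br{()} from \br{))}, so the final assertion follows as well.
\end{proof}

\begin{remark}\label{rem:neutral}
The hierarchy also has witnesses that need no positional encoding. Let $M_w$ be $\Dy{(1,w)}$ with an extra neutral letter that may be inserted anywhere. A single chain recognizes $M_w$ with $w+1$ masked layers, without using parities. Conversely, an initialization can replace all brackets of odd colour by the neutral letter. By Lemma~\ref{lem:halve}(b), a GUHAT for $M_w$ therefore gives one for $\Dy{(1,2w+1)}$ on even lengths. So $w$ layers do not suffice.
\end{remark}

\subsection{The three restrictions}\label{sec:lemmas}

We use the Chernoff bound $\Pr[X\le\mu/2]\le \exp(-\mu/8)$ for a binomial variable $X$ with mean $\mu$. In each proof, the length of a random embedding is such a variable, and $\mu/2$ is at least the promised length. Thus $\mu\ge8$, and the embedding is long enough with probability more than $1/2$. It is therefore enough to show that the cost bound fails with probability at most $1/4$.

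\begin{proof}[Proof of Lemma~\ref{lem:first}]
The input will consist of a prefix, $B=\lfloor n/4\rfloor-1\ge n/8$ blocks, a suffix, and enough copies of \br{()} to reach length $n$. A block contains either a \emph{filler} or the \emph{code} of an instruction, according to this table.
\begin{center}
\begin{tabular}{l|c|c|c}
&Case A&Case B, $L=1$&Case B, $L\ge2$\\\hline
prefix&\br{(}&empty&\br{((}\\
suffix&\br{)}&empty&\br{))}\\
fillers&\br{()}\quad\br{)(}&\br{()}\quad\br{[]}&the nine words in $\{\,\br{()},\ \br{[]},\ \br{)(}\,\}^2$\\
code of $0$&\br{()}&\br{()}&\br{()()}\\
code of $+$&\br{((}&\br{[)}&\br{))[(}\\
code of $-$&\br{))}&\br{(]}&\br{)]((}\\
codes of $\push_1,\push_2$&&&\br{((()}\quad\br{[(()}\\
codes of $\pop_1,\pop_2$&&&\br{))()}\quad\br{)]()}
\end{tabular}
\end{center}
Fix fillers in some blocks, call the other blocks \emph{free}, and write the codes of the letters of $z$ into the free blocks. We check that this is an $(L-1)$-embedding.

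In Case A, a prefix sum $c$ corresponds to height $2c+1$ between blocks. For $z\in Y_{L-1}$, all heights thus lie in $[0,2L]$ and the final height is $0$. For general $z$, the final height is $2\chi(z)$.

In Case B, the number of letters \br{[} minus the number of letters \br{]} is $\chi(z)$. For $L=1$, the words in $Y_0=0^*$ give correct expressions of depth $1$. For $L\ge2$, represent the stack symbols $1$ and $2$ by the pairs of unclosed brackets \br{((} and \br{[(}. Each code executes its instruction on this representation, and fillers leave it unchanged. So words in $Y_{L-1}$ give correct expressions of depth at most $2(L-1)+1=D$.

The table has one more property: \emph{every letter of a code occurs at the same offset in some filler.}

Now, independently, make each block free with probability $1/2$, and otherwise give it a uniformly random filler. The expected length is $B/2\ge n/16$. Fix a position $i$. It has at most four possible initial states, so at most $4H$ rankings matter to it in layer $1$. Delete from them all states $(j,\sigma)$ that cannot occur in any word of the above form.

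We scan these rankings one after another, each from the top, and reveal the random choice for a block when we first meet one of its positions. A scan stops at the first entry $(j,\sigma)$ such that $j$ is outside the free blocks and carries $\sigma$, or when the ranking is exhausted. Whatever $z$ is, the head returns one of the scanned entries. So $q_1(i)$ depends only on the revealed blocks and the block of $i$, if it has one.

By the property of the table, each revelation stops the current scan with conditional probability at least $\frac12\cdot\frac19$. If more than $144t$ blocks are revealed, fewer than $4H\le 4t$ of the first $144t$ revelations have stopped a scan. Comparison with a binomial variable of mean $8t$ bounds the probability of this by $\exp(-t)\le2^{-r}$. So with probability at least $3/4$, each of the $N$ states depends on at most $144t+1$ coordinates.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:thin}]
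Put $T=145t$. Keep each coordinate free independently with probability $p=r/(40T)$, and set the others to $0$. This gives a $d$-embedding of expected length $mr/(5800\,t)$.

Suppose that, after this restriction, the tree of some fixed position has a path with at least $r$ queries to free coordinates. Record at which of the at most $T$ steps the first $r$ such queries occur, and their answers. All other answers up to that point are $0$. So the record alone determines $r$ distinct coordinates, all of which must be free. The probability of such a path is therefore at most
\[\binom Tr7^rp^r\le\Bigl(\frac{7\mathrm{e}Tp}{r}\Bigr)^r=\Bigl(\frac{7\mathrm{e}}{40}\Bigr)^r\le2^{-r}.\]
A union bound over the $N$ positions finishes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:switch}]
We proceed in five steps.

\medskip\noindent\emph{Decoys.}
To each $\gamma\in\Gamma_{d-1}$ we assign a \emph{decoy} $(\alpha_\gamma,\gamma,\beta_\gamma)\in\Gamma_d^3$.
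\begin{itemize}
\item The decoy of $0$ is $(0,0,0)$.
\item In Case A, and for $d=1$ in Case B, the decoys of $+$ and $-$ are $(0,+,-)$ and $(+,-,0)$.
\item For $d\ge2$ in Case B, the decoys of $+$ and $-$ are $(\push_1,+,\pop_2)$ and $(\push_2,-,\pop_1)$. Those of $\push_a$ and $\pop_a$ are $(0,\push_a,\pop_a)$ and $(\push_a,\pop_a,0)$.
\end{itemize}
Every decoy has charge $0$, and inserting decoys into a word of $Y_{d-1}$ gives a word of $Y_d$. Indeed, a decoy raises the prefix sum or the stack size by at most one, and then restores the previous sum or stack. For $d=1$ in Case B, the word consists of zeros, and a nonzero decoy changes the only stack symbol from $1$ to $2$ and back.

\medskip\noindent\emph{The restriction.}
Cut the coordinates into $\lfloor m/(2r+1)\rfloor\ge m/(6r)$ blocks of $2r+1$ consecutive coordinates, and set the remaining ones to $0$. A \emph{label} is a pair $(\gamma,u)\in\Gamma_{d-1}\times\{1,\dots,r\}$. In a block with centre $c$, it writes $\alpha_\gamma,\gamma,\beta_\gamma$ at $c-u,c,c+u$, and $0$ elsewhere. A \emph{free} block has a variable from $\Gamma_{d-1}$ at its centre, and $0$ elsewhere.

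A random restriction $\rho$ makes each block, independently, free with probability $p=1/(800r^2)$, and otherwise gives it a uniformly random label. Each label has probability at least $1/(14r)$. By the properties of decoys, composing $\rho$ with the given embedding yields a $(d-1)$-embedding. Its expected length is at least $m/(4800\,r^3)$.

A \emph{term} is a leaf of one of the $N$ trees for layer $l$. It prescribes the values of at most $r$ coordinates and carries a state. A state occurs in layer $l$ exactly when some term carrying it is satisfied. The decoys give us the following property:
\begin{equation}\tag{$*$}\label{eq:star}
\text{If a term agrees with some content of a free block, it agrees with some label on that block.}
\end{equation}
If the term does not mention the centre $c$, the label $(0,1)$ works. Otherwise it prescribes some $\gamma\in\Gamma_{d-1}$ at $c$ and mentions at most $r-1$ other coordinates. Then for some $u\le r$ it mentions neither $c-u$ nor $c+u$, and the label $(\gamma,u)$ works.

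\medskip\noindent\emph{Evaluating the heads.}
Fix a position $i$ and a leaf of its tree. This fixes $q_l(i)$, and hence $H$ rankings. For each ranking, list all terms in the order of their states, breaking ties in a fixed way. The head returns the state of the first satisfied term in its list. The lists do not depend on $\rho$.

Given $\rho$, the following procedure finds these $H$ terms. Call a block \emph{open} if it is free and its centre has not yet been queried. Call a term \emph{possible} if it agrees with all coordinates outside the open blocks, and on each open block it agrees with at least one label. Start with the first list, and repeat this step until all lists are finished:
\begin{quote}
Take the first possible term $\tau$ of the current list. Query the centre of every open block in which $\tau$ mentions a coordinate. If $\tau$ is now satisfied, the list is finished and we move to the next one.
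\end{quote}
By \eqref{eq:star}, a satisfied term is always possible. An unsatisfied term is impossible after it has been taken. Since every list contains a satisfied term, the procedure terminates and finds the first one in each list. A step without queries finishes a list, so a run with $s$ queries has at most $s+H$ steps.

\medskip\noindent\emph{Long runs are unlikely.}
Let $\mathcal B_s$ be the set of restrictions for which some run makes exactly $s$ queries. We claim that
\begin{equation}\label{eq:bad}\Pr[\rho\in\mathcal B_s]\le2^{H-s}.\end{equation}
For each $\rho\in\mathcal B_s$, fix such a run. Let $\tau_g$ be the term taken in step $g$, and $Q_g$ the set of blocks queried in that step. The sets $Q_g$ are disjoint. Define $\rho'$ from $\rho$ by giving each block of each $Q_g$ a label that agrees with $\tau_g$. Such a label exists because $\tau_g$ was possible. Exactly $s$ free blocks receive labels, so
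\[\Pr[\rho]\le(14rp)^s\Pr[\rho'].\]
We also write a record of the run. For step $g$, it contains one pair for each block in $Q_g$, followed by a separator. The pair consists of the index, within $\tau_g$, of a coordinate in that block, and the answer to the query. We append separators until there are exactly $s+H$ of them. The number of records is at most
\[\binom{2s+H}{s}(7r)^s\le2^H(28r)^s.\]

We show that $\rho'$ and the record determine $\rho$. Suppose that the steps before $g$ have been recovered, including their blocks and answers and the list used in step $g$. Starting from $\rho'$, replace the contents of the blocks in $Q_1,\dots,Q_{g-1}$ by their actual contents in the run. Regard the free blocks of $\rho'$ as open. This situation differs from the one before step $g$ of the run only in that some open blocks have been filled according to labels. Doing so cannot make an impossible term possible. The term $\tau_g$ stays possible, because the only open blocks it met were those of $Q_g$, whose labels agree with it.

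So we recover $\tau_g$ as the first possible term of the current list. The record then gives $Q_g$ and the answers. These tell us whether $\tau_g$ was satisfied in the run, and hence which list comes next or whether the run is over. In the end, we recover $\rho$ by making all blocks in the sets $Q_g$ free again.

Summing over records and over $\rho'$ gives
\[\Pr[\rho\in\mathcal B_s]\le2^H(28r)^s(14rp)^s=2^H(392/800)^s,\]
which proves \eqref{eq:bad}.

\medskip\noindent\emph{The new trees.}
By \eqref{eq:bad}, some run makes more than $H+4r$ queries with probability at most $2^{-4r}$. There are at most $N7^r\le2^{4r}/4$ choices of a position and a leaf. So with probability at least $3/4$, none of them has such a run. In that case we compute $q_{l+1}(i)$ by following the old tree of $i$ and then running the procedure for the leaf we reach. This takes at most $r+H+4r\le5t$ queries.
\end{proof}

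\section{Relations between masked and non-masked transformers}

For bounded bracket languages, masking does not change the number of layers. We now show that a mask can always be removed at no cost in layers, whereas some languages cannot be recognized with a mask at any constant depth.

\subsection{Simulating masking with bilinear scores}

In \cite[Section 4.2]{ryvkin}, masks are removed from binary scores by multiplying with an exponential function of the position. Subtracting an exponential works for all bilinear scores.

\begin{thm}\label{thm:unmask}
Every MUHAT is equivalent to a UHAT with the same numbers of layers and heads. In particular, $MUHAT\subset UHAT$.
\end{thm}

\begin{proof}
Only finitely many states occur on inputs of length $n$. Choose $K$ and $0<\delta\le1$ such that all scores between these states lie in $[-K,K]$, and distinct scores differ by at least $\delta$. Put $\varepsilon=\delta/(2n)$ and choose $M>\max(1/\varepsilon,2K+1)$. Replace each score $s(i,j)$ by
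\[s'(i,j)=s(i,j)+\varepsilon j-M^{1-2i}M^{2j}.\]
This is bilinear once the initialization appends $1$, $\varepsilon i$, $M^{1-2i}$ and $M^{2i}$ to the state at $i$, and the activations copy these coordinates.

For $j<i$, the subtracted term lies in $(0,\varepsilon)$, so $s'(i,j)-s(i,j)$ lies in $(\varepsilon(j-1),\varepsilon j)$. This correction increases with $j$ and lies in $(0,\delta/2)$. Hence it preserves strict inequalities between scores and breaks ties to the right. It also gives $s'(i,j)>-K$. For $j\ge i$ we have $s'(i,j)\le K+\delta/2-M<-K$. So every $i>1$ selects the same position as before. One more coordinate marks position $1$, where the activation applies the default function.
\end{proof}

\subsection{Layers cannot make up for masking}

\begin{thm}\label{thm:suffix}
There is a language that is recognized by a UHAT with three layers and one head, but is not in MGUHAT.
\end{thm}

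\begin{proof}
Let $m=m(n)$ be the largest even number with $m2^m\le n$. We take the words whose last $m$ letters form a word of $\Dy{1}$. If $m=0$, all words are accepted, so assume $m\ge2$.

Identify bracket words of length $m$ with integers $0\le a<2^m$. The initialization gives position $i$ a pair $(a_i,c_i)$ with $1\le c_i\le m$, in such a way that every pair is used.
\begin{enumerate}
\item With the score $-(n-m+c_i-j)^2$, position $i$ reads letter $c_i$ of the suffix. It sets $f_i=1$ if this differs from letter $c_i$ of $a_i$, and $f_i=0$ otherwise.
\item With the score $f_j-2(a_i-a_j)^2$, it finds a position with $a_j=a_i$ and $f_j=1$, if there is one. So it can set $g_i=1$ if the suffix equals $a_i$, and $g_i=0$ otherwise.
\item With the score $g_j$, position $n$ learns the suffix. It accepts if the suffix is in $\Dy{1}$.
\end{enumerate}
All three scores are separable, so this is a UHAT by Remark~\ref{rem:model}.

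Suppose that an MGUHAT with $L\ge1$ layers and $H$ heads recognizes the language. View it as a ranking network and fix the first $n-m$ letters. Because of the mask, all states at these positions are now constant. In any ranking, only the first of these constant states can be returned, and it is determined by the ranking. We can therefore replace the whole prefix by one scratch position, ranked in the place of that state. When a head returns the scratch position, the activation substitutes the state it stands for.

This gives a ranking network for $\Dy{1}$ on length $m$ with $N=m+1$ positions. Theorem~\ref{thm:lower}, with $D=2L$, yields $m=O((\log m)^{3L-2})$. This is false for large $n$.
\end{proof}

\subsection{Summary}

The five classes of Theorem~\ref{thm:main} are related as follows.
\[\begin{tikzcd}
MGUHAT \arrow[r,hook,"\neq"] & GUHAT\\
MUHAT \arrow[r,hook,"\neq"]\arrow[u,hook] & UHAT\arrow[u,hook]\\
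F\text{-}MUHAT\arrow[u,hook]
\end{tikzcd}\]
\begin{itemize}
\item The vertical inclusions hold by definition. The lower horizontal one is Theorem~\ref{thm:unmask}. The upper one is in \cite[Section 2.2]{ryvkin}, and it also follows from the same proof.
\item Both horizontal inclusions are strict by Theorem~\ref{thm:suffix}. This answers the first, third and fourth questions of \cite[Section 4.4]{ryvkin}. We do not treat the second, which compares general and bilinear scores.
\item All inclusions preserve the number of layers. By Corollary~\ref{cor:hier}, the smallest class with $L+1$ layers contains a language that the largest class cannot recognize with $L$ layers.
\end{itemize}

For $L=1$, Theorem~\ref{thm:lower} gives $\Omega(n)$ heads, which matches Example~\ref{ex:brute}. For larger $L$ a logarithmic gap remains.

\begin{open}
Does $\Dy{(k,D)}$ require $\Omega(n^{1/L})$ heads whenever $2\le L<\lambda(k,D)$?
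\end{open}

\appendix
\section{A consequence for circuit complexity}

We consider circuits of AND and OR gates with unbounded fan-in. Their inputs are the tests ``$x_i=\sigma$'' and their negations. The depth is the largest number of gates on a path. The following shows that bounded bracket languages separate all depth levels of $AC^0$, as asked in \cite[Section 6.2]{bcpz}.

\begin{cor}\label{cor:circuits}
$\Dy{(k,D)}$ has circuits of polynomial size and depth $\lambda(k,D)$. For $1\le L<\lambda(k,D)$ and large even $n$, any circuit of depth $L$ for it has $2^{\Omega(n^{1/(3L-2)})}$ gates.
\end{cor}

\begin{proof}
A circuit with depth $L$ and $S$ gates gives a ranking network with $L$ layers, one head and $N=n+S$ positions. Each gate has its own scratch position, and a gate at depth $l$ is evaluated in layer $l$. An OR gate ranks first the states that show one of its inputs to be true. An AND gate does the same for false inputs. Theorem~\ref{thm:lower} gives $n\le(2C)^Lr^{3L-2}$ with $r=O(\log(n+S))$, which is the lower bound.

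For the upper bound, let $\Sigma_l$ denote the statements with polynomial-size circuits of depth at most $l$ and an OR gate on top. For $l\ge1$, the class $\Sigma_{l+1}$ is closed under polynomial-size disjunctions and, by distributivity, under binary conjunctions. It contains $\Sigma_l$ and all polynomial-size conjunctions of negated $\Sigma_l$ statements.

Consider the chains from Section~\ref{sec:upper}. We show by induction that ``register $l$ receives the bracket $\sigma$ at time $i$'' is in $\Sigma_l$. For $l=1$ it is an input test or a constant. Register $l$ holds $\sigma$ at time $i$ if and only if it received this opening bracket at some time $j\le i$ and has received nothing since. It is empty if and only if the same holds for some closing bracket, or it has never received anything. So statements about its content are in $\Sigma_{l+1}$. Passing on a given bracket and causing an error are disjunctions of statements of the form ``it has this content and receives this bracket''. They are thus in $\Sigma_{l+1}$ too, which completes the induction.

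A word of even length lies outside $\Dy{(k,D)}$ exactly when an error occurs or some register ends up full. The chains have at most $\lambda(k,D)-1$ registers, so this condition is in $\Sigma_{\lambda(k,D)}$. De Morgan's laws give the required circuit.
\end{proof}

\end{document}
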